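# A Short Proof of the Bahadur Representation for a Randomized Quasi-Monte Carlo Quantile Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaplan, Li, Nakayama, and Tuffin estimate a quantile by pooling $r$ independent randomizations of a quasi-Monte Carlo point set of fixed size. Assuming that the cumulative distribution function (CDF) has a positive derivative at the quantile, they obtain a weak Bahadur representation and a central limit theorem as $r\to\infty$. Under an additional uniform-integrability condition, they also expand the root mean squared error. We give a short proof of their theorem under the same assumptions, correcting a misprinted constant in the expansion. The proof computes the limiting joint CDF of the scaled estimation error and its linear approximation. The limit law lies on the diagonal, which yields the representation and the central limit theorem at once.

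## 1 INTRODUCTION

The $p$-quantile of a random variable with cumulative distribution function (CDF) $F$ is $\xi=F^{-1}(p)$, where $0<p<1$. In simulation, one usually estimates $\xi$ by inverting an estimator of $F$. The result is not a sample average, so its error is commonly analyzed through a *Bahadur representation* [1], which expresses it as a sample average plus a negligible remainder.

*Randomized quasi-Monte Carlo* (RQMC) estimates $F$ from $r$ independent randomizations of a set of $m$ evenly spread points. Paper [8] inverts the CDF estimator that pools all $rm$ responses. When $F'(\xi)>0$, its Theorem 1 gives a weak Bahadur representation and a central limit theorem (CLT) as $r\to\infty$ with $m$ fixed. With uniform integrability, it also gives the asymptotic root mean squared error (RMSE). The proof is deferred there, with a pointer to the framework of [3]. Related work combines RQMC with conditional Monte Carlo [9], or pools mixing sample paths whose length grows [13].

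The simplest earlier route to this theorem that we know is the argument of Ghosh [5], on which [3] builds. It has two halves. The first rewrites an event about the quantile estimator as an event about the CDF estimator and bounds one variance. The second verifies two families of crossing conditions and applies a lemma proved by truncation and partitioning. Other routes use convexity lemmas [6] or the functional delta method (Chapters 20 and 21 of [11]). Wretman [12] gives a short derivation of the CLT alone for an ordinary sample quantile.

Our proof retains Ghosh's first half and replaces the second by the single computation (11) below. The usual argument for the CLT finds the limit of the CDF of the scaled error. We observe that the same argument, with one minimum inserted, finds the limit of the *joint* CDF of the scaled error and its linear approximation, and that this proves the representation too. Joint limits of a quantile and a sample mean are classical; e.g., see [4]. Deducing that a remainder vanishes from a joint limit on the diagonal is also a known device, used in the proof of Theorem 20.8 of [11]. Our contribution is the direct computation of that limit, which we have not seen used to prove a Bahadur representation.

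Section 2 fixes notation and lists the textbook facts we use. Section 3 states and proves the theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2 MATHEMATICAL BACKGROUND

Let $w_Y:[0,1)^d\to\mathbb R$ be a measurable response function, and let $F$ be the CDF of $Y=w_Y(\mathbf U)$, where $\mathbf U\sim U[0,1)^d$. Fix $0<p<1$. For any CDF $G$, define $G^{-1}(p)=\inf\{y:G(y)\ge p\}$. Since $G$ is nondecreasing and right-continuous,

$$
G^{-1}(p)\le y\quad\Longleftrightarrow\quad p\le G(y). \tag{1}
$$

Set $\xi=F^{-1}(p)$, and write $f(\xi)$ for the derivative of $F$ at $\xi$ when it exists. In that case $F$ is continuous at $\xi$, so $F(\xi)=p$.

We write $I(\cdot)$ for the indicator function, $a\wedge b$ for $\min(a,b)$, and $\Rightarrow$ for convergence in distribution. For random variables or vectors, $\Rightarrow$ means that the (joint) CDFs converge at each continuity point of the limiting CDF. We interpret $N(0,0)$ as the point mass at $0$.

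Besides Chebyshev's inequality and the ordinary CLT for independent and identically distributed (i.i.d.) bounded variables, the proof uses three standard facts.

- **Slutsky's theorem** (p. 19 of [10]). If $A_r\Rightarrow A$ and $B_r\to b$ in probability for a constant $b$, then $A_r-B_r\Rightarrow A-b$.
- **Continuous mapping** (Section 29 of [2]). If $(A_r,B_r)\Rightarrow(A,B)$ and $g:\mathbb R^2\to\mathbb R$ is continuous, then $g(A_r,B_r)\Rightarrow g(A,B)$.
- **Convergence of means** (Theorem 25.12 of [2]). If $A_r\Rightarrow A$ and $\{A_r\}$ is uniformly integrable, then $E[A_r]\to E[A]$.

## 3 RQMC FOR QUANTILE ESTIMATION

Fix an integer $m\ge1$. As in [8], let $(\mathbf X_1^{(k)},\dots,\mathbf X_m^{(k)})$, $k=1,2,\dots$, be i.i.d. randomized point sets in which every point is distributed as $U[0,1)^d$. Points within one set may be arbitrarily dependent. Suppressing $m$ in the notation, define

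$$
\widehat F_k(y)=\frac1m\sum_{i=1}^m I\big(w_Y(\mathbf X_i^{(k)})\le y\big),
\qquad
\widetilde F_r(y)=\frac1r\sum_{k=1}^r\widehat F_k(y).
$$

Thus the $\widehat F_k$ are i.i.d. random CDFs with $E[\widehat F_k(y)]=F(y)$ for every $y$. The RQMC quantile estimator is

$$
\widetilde\xi_r=\widetilde F_r^{-1}(p). \tag{2}
$$

### 3.1 Large-Sample Properties of the Estimator in (2)

**Theorem 1** (Theorem 1 of [8], with the constant in (6) corrected). *Suppose that $F$ is differentiable at $\xi$ with $f(\xi)>0$. Fix $m\ge1$, and let $\tau=\big(\mathrm{Var}[\widehat F_1(\xi)]\big)^{1/2}/f(\xi)$. Then*

$$
\widetilde\xi_r=\xi+\frac{p-\widetilde F_r(\xi)}{f(\xi)}+R_r, \tag{3}
$$

$$
\text{with}\quad\sqrt r\,R_r\Rightarrow0\quad\text{as }r\to\infty, \tag{4}
$$

*and*

$$
\sqrt r\,\big[\widetilde\xi_r-\xi\big]\Rightarrow N(0,\tau^2)\quad\text{as }r\to\infty. \tag{5}
$$

*If $\{r(\widetilde\xi_r-\xi)^2:r\ge1\}$ is also uniformly integrable, then as $r\to\infty$,*

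$$
\mathrm{RMSE}\big[\widetilde\xi_r\big]\equiv\big(E[(\widetilde\xi_r-\xi)^2]\big)^{1/2}=r^{-1/2}\tau+o(r^{-1/2})=O(r^{-1/2}). \tag{6}
$$

The theorem allows $\tau=0$, which can occur in RQMC. An example is $Y=U$ and $p=1/2$ with the lattice $\{0,1/2\}$ randomly shifted modulo 1. Equation (33) of [8] prints $\tau^2$ where (6) has $\tau$; Section 3.3 shows that the correction is necessary.

### 3.2 Proof of Theorem 1

Define the scaled error, its linear approximation, and, for $t\in\mathbb R$, a scaled increment:

$$
T_r=\sqrt r\,\big[\widetilde\xi_r-\xi\big],\qquad
Z_r=\frac{\sqrt r\,\big[p-\widetilde F_r(\xi)\big]}{f(\xi)},\qquad
D_r(t)=\frac{\sqrt r\,\big[\widetilde F_r(\xi+t/\sqrt r)-\widetilde F_r(\xi)\big]}{f(\xi)}.
$$

The ordinary CLT gives

$$
Z_r\Rightarrow Z\sim N(0,\tau^2), \tag{7}
$$

and (1) gives

$$
T_r\le t\quad\Longleftrightarrow\quad p\le\widetilde F_r(\xi+t/\sqrt r)\quad\Longleftrightarrow\quad Z_r\le D_r(t). \tag{8}
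$$

Fix $t$. The bracket in $D_r(t)$ averages $r$ i.i.d. copies of $\Delta_r=\widehat F_1(\xi+t/\sqrt r)-\widehat F_1(\xi)$, whose mean is $\delta_r=F(\xi+t/\sqrt r)-F(\xi)$. We have $\Delta_r\in[0,1]$ if $t\ge0$ and $\Delta_r\in[-1,0]$ if $t<0$, so $E[\Delta_r^2]\le E|\Delta_r|=|\delta_r|$. Differentiability of $F$ at $\xi$ then yields

$$
E[D_r(t)]=\frac{\sqrt r\,\delta_r}{f(\xi)}\to t,
\qquad
\mathrm{Var}[D_r(t)]=\frac{\mathrm{Var}[\Delta_r]}{f^2(\xi)}\le\frac{|\delta_r|}{f^2(\xi)}\to0. \tag{9}
$$

By Chebyshev's inequality,

$$
D_r(t)\to t\quad\text{in probability.} \tag{10}
$$

Now take any $t,s$ with $P(Z=t\wedge s)=0$. By (7), (10), and Slutsky's theorem, $Z_r-(D_r(t)\wedge s)\Rightarrow Z-(t\wedge s)$, and this limit has no atom at $0$. Hence, by (8),

$$
\boxed{\,P(T_r\le t,\ Z_r\le s)=P\big(Z_r\le D_r(t)\wedge s\big)\ \longrightarrow\ P(Z\le t\wedge s).\,} \tag{11}
$$

The right side is the joint CDF of $(Z,Z)$. It is discontinuous at any excluded pair $(t,s)$, as one sees by approaching along $(t-h,s-h)$ with $h\downarrow0$. Therefore

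$$
(T_r,Z_r)\Rightarrow(Z,Z).
$$

Continuous mapping gives $\sqrt r\,R_r=T_r-Z_r\Rightarrow0$ and $T_r\Rightarrow Z$, which are (4) and (5). It also gives $T_r^2\Rightarrow Z^2$. If $\{T_r^2\}$ is uniformly integrable, then $E[T_r^2]\to\tau^2$, and taking square roots proves (6). $\qquad\blacksquare$

### 3.3 The Constant in (6)

Let $m=d=1$, $Y=U$, and $p=1/2$, so that $\tau=1/2$. Hoeffding's inequality [7] states that an average of $r$ independent $[0,1]$-valued variables deviates from its mean by at least $\varepsilon$, in a given direction, with probability at most $e^{-2r\varepsilon^2}$. Together with (8), it gives $P(|T_r|>t)\le2e^{-2t^2}$ for $0<t\le\sqrt r/2$, and this probability is zero for larger $t$.

Thus $\{T_r^2\}$ is uniformly integrable, and $\sqrt r\,\mathrm{RMSE}[\widetilde\xi_r]\to1/2$. The constant printed in [8] would give $1/4$. The rate $O(r^{-1/2})$ stated there is unaffected.

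## 4 COMPARISON WITH EARLIER PROOFS

Steps (7)–(10) are Ghosh's [5], with the average over one randomization in place of a single indicator. To finish along his lines, one shows for every $t$ and every $\varepsilon>0$ that

$$
P(T_r\le t,\ Z_r\ge t+\varepsilon)\to0
\qquad\text{and}\qquad
P(T_r\ge t+\varepsilon,\ Z_r\le t)\to0.
$$

One then proves Ghosh's lemma, which says that these conditions and tightness of $Z_r$ force $T_r-Z_r\to0$ in probability. Its proof restricts $Z_r$ to a bounded interval, partitions that interval, and sums over the cells. The CLT is deduced afterward. In Section 3.2, display (11) takes the place of both crossing conditions, the lemma, and the separate deduction of the CLT.

The convexity proof in Sections 1–3 of [6] treats the quantile as the minimizer of a convex loss. It expands that loss, upgrades pointwise convergence to locally uniform convergence, and bounds the distance between two minimizers. The functional delta method [11] requires weak convergence of the process $\sqrt r\,(\widetilde F_r-F)$ and Hadamard differentiability of the inversion map. Section 3.2 uses no uniform approximation of a random function and no preliminary consistency or tightness result for the quantile estimator.

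**Remark** (not needed for the proof). The use of convergence in $\mathbb R^2$ does not conceal a hard step, since (4) also follows from (11) by a direct integration. For $K>0$,

$$
|T_r-Z_r|\wedge1\ \le\ I(|Z_r|>K)+\int_{-K-1}^{K+1}\big|I(T_r\le t)-I(Z_r\le t)\big|\,dt,
$$

because the integrand is the indicator of the interval between $T_r$ and $Z_r$. The integrand has mean

$$
P(T_r\le t)+P(Z_r\le t)-2P(T_r\le t,\ Z_r\le t).
$$

For $t\ne0$, all three probabilities tend to $P(Z\le t)$, the first by the argument for (11) with $s=\infty$. Since $E[Z_r^2]=\tau^2$, bounded convergence and Chebyshev's inequality give $\limsup_r E[|T_r-Z_r|\wedge1]\le\tau^2/K^2$. Letting $K\to\infty$ yields (4).

## 5 CONCLUDING REMARKS

When $f(\xi)>0$ and $m$ is fixed, the weak Bahadur representation and the CLT for the pooled RQMC quantile estimator are both read off from the limit $(T_r,Z_r)\Rightarrow(Z,Z)$. Under uniform integrability, so is the RMSE expansion. The proof uses only that the $\widehat F_k$ are i.i.d. random CDFs with mean $F$, so it applies verbatim to any sampling scheme with that property. It does not address almost-sure rates for the remainder or regimes in which $m$ grows, neither of which is part of Theorem 1 of [8].
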